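# Rigidity of Riemannian Adaptive Optimization Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

On a product of Riemannian manifolds, ADAGRAD keeps its regret guarantee for geodesically convex losses when each factor receives a single learning rate. We ask whether anything finer is possible, such as one rate per coordinate, a matrix preconditioner or a mirror map. We consider all smooth preconditioned first-order methods with a finite-dimensional internal state. We prove that such a method either acts on each curved irreducible factor as gradient descent with a scalar learning rate, or can be forced into linear regret. This holds on all symmetric spaces, on broad classes of real-analytic manifolds of nonpositive curvature, and for generic metrics. For methods that transport no information along their path, it holds on every Hadamard manifold. In particular, ADAGRAD in a parallel-transported frame has linear regret on hyperbolic spaces, spheres and positive definite matrices, for every learning rate. The proof shows that finite memory forces the Hessian of the squared distance to have finite rank along geodesics, and that curvature prevents this.

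## 1 Introduction

Much of online convex optimization consists in choosing a preconditioner. Mirror descent lets it depend on the current point, and ADAGRAD (Duchi et al., 2011) learns it from past gradients. In Euclidean space, every constant positive definite matrix gives a method with sublinear regret.

Far fewer options are known on a Riemannian manifold. Bécigneul & Ganea (2019) extended ADAGRAD and AMSGRAD (Reddi et al., 2018) to products of manifolds by giving each factor one learning rate. They argued informally that adaptivity inside a factor is compromised. They also wrote down the obvious candidate, which runs ADAGRAD in a parallel-transported frame, and observed that their proofs do not apply to it. This leaves open whether the candidate works, and whether a better designed method would.

**Our contributions.** We prove a converse to their result.

- ***(i)*** On symmetric spaces and on three further classes of manifolds, we classify the smooth finite-memory methods that avoid linear regret. They use one learning rate on each curved irreducible factor (Theorem 1). The method may store any finite number of real parameters and update them by any smooth rule.
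- ***(ii)*** For preconditioners that depend only on the position and on slowly varying statistics, we obtain the same conclusion on every Hadamard manifold (Theorem 2).
- ***(iii)*** We deduce that ADAGRAD in a transported frame or in a chart has linear regret from its standard initialization (Corollary 3).

**Our motivation.** A counterexample to one algorithm invites a repair: another transport, a curvature correction, a few more accumulators. We wanted a statement that covers all such repairs at once.

## 2 Preliminaries and notations

### 2.1 Differential geometry

Riemannian manifolds are smooth, connected and complete unless stated otherwise, and $m=\dim\mathcal M$. A *Hadamard manifold* is simply connected and has nonpositive sectional curvature.

**De Rham decomposition.** A simply connected manifold is an isometric product
$$\mathcal M=\mathcal M_0\times\mathcal M_1\times\dots\times\mathcal M_n, \tag{1}$$
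where $\mathcal M_0$ is Euclidean (possibly a point) and the other factors are irreducible of dimension at least $2$. A superscript $i$ denotes the component in $\mathcal M_i$.

**Squared distance and Jacobi fields.** Put $h_u=\frac12d(\cdot,u)^2$, so that $\operatorname{grad}h_u(x)=-\log_x u$. For $v\in T_x\mathcal M$, let $\gamma(s)=\exp_x(sv)$. We identify the tangent spaces along $\gamma$ with $T_x\mathcal M$ by parallel transport. Jacobi fields then solve $J''=K(s)J$, where $K(s)=-R(\cdot,\dot\gamma)\dot\gamma$ is symmetric. In nonpositive curvature, $K\succeq0$.

Let $H(s,t)$ be the Hessian of $h_{\gamma(t)}$ at $\gamma(s)$. It is defined for small $|t-s|$, and for all $s,t$ on a Hadamard manifold. We have $H(s,s)=\mathrm{Id}$ and
$$H(s,t)w=-(t-s)J'(s),\qquad\text{where } J''=KJ,\quad J(s)=w,\quad J(t)=0. \tag{2}$$

**Flat directions.** Let
$$P_v=\bigcap_{t\in\mathbb R}\ker K(t)\subset T_x\mathcal M$$
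be the space of parallel Jacobi fields along $\gamma$. It contains $v$. The operator $H(s,t)$ is the identity on $P_v$ and preserves $P_v^\perp$. The condition $w\in P_v$ is closed in $(v,w)$. In a product, $K$ and $H$ are block diagonal and $P_v=\bigoplus_iP_{v^i}$.

### 2.2 Riemannian online optimization

Let $\mathcal X$ be a closed, strongly convex geodesic ball. At round $t$ a learner plays $x_t\in\mathcal X$, an adversary chooses a geodesically convex $f_t:\mathcal X\to\mathbb R$, and the learner observes $g_t=\operatorname{grad}f_t(x_t)$. The regret is
$$R_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T f_t(u).$$
By convexity, $f_t(x_t)-f_t(u)\le\langle g_t,\operatorname{grad}h_u(x_t)\rangle$. We call the sum of the right-hand sides the *linearized regret* against $u$. Our lower bounds concern the true regret.

### 2.3 Three versions of ADAGRAD

Fix $\alpha,\varepsilon>0$.

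**Across factors.** The method of Bécigneul & Ganea (2019) is
$$x^i_{t+1}=\exp_{x^i_t}\Big(-\alpha\, g^i_t\Big/\sqrt{\varepsilon+\textstyle\sum_{k\le t}\|g^i_k\|^2}\Big). \tag{3}$$

**In a transported frame.** The candidate from their section 3.1 carries an orthonormal frame $(e_{t,j})_{j\le m}$ along its steps by parallel transport. With $g_{t,j}=\langle g_t,e_{t,j}\rangle$,
$$x_{t+1}=\exp_{x_t}\Big(-\alpha\sum_j g_{t,j}\,e_{t,j}\Big/\sqrt{\varepsilon+\textstyle\sum_{k\le t}g_{k,j}^2}\Big). \tag{4}$$

**In a chart.** With $g_{t,j}=\partial_jf_t(x_t)$, one can run the Euclidean rule in fixed coordinates:
$$x_{t+1,j}=x_{t,j}-\alpha\, g_{t,j}\Big/\sqrt{\varepsilon+\textstyle\sum_{k\le t}g_{k,j}^2}. \tag{5}$$

## 3 Finite-memory schemes in Riemannian manifolds

### 3.1 A common form for first-order methods

**Schemes.** A *scheme* consists of three objects:

- a finite-dimensional manifold $Z$ of states;
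- a smooth map $\pi:Z\to\mathcal M$ giving the point to be played;
- vectors $F_g(z)\in T_zZ$, smooth in $(z,g)$ and linear in $g\in T_{\pi(z)}\mathcal M$, giving the response to a gradient $g$.

We require the *preconditioner*
$$B(z)g:=-d\pi\,F_g(z)$$
to be self-adjoint and positive definite, and we write $A=B^{-1}$.

A *run* with step size $\eta$ and tolerance $\Lambda$ is any sequence of states and plays that satisfies, for gradients with $\|g_t\|\le1$ and in local coordinates,
$$d(x_t,\pi(z_t))\le\Lambda\eta,\qquad |z_{t+1}-z_t-\eta F_{g_t}(z_t)|\le\Lambda\eta^2. \tag{6}$$
Here $g_t$ is moved to $\pi(z_t)$ by parallel transport. The learner may choose the error terms however it likes. A change of coordinates only changes $\Lambda$.

**Smooth updates.** Every update $z_{t+1}=\Psi(z_t,\eta g_t)$ with $\Psi$ smooth and $\Psi(z,0)=z$ satisfies Eq. (6). Examples are RSGD (Bonnabel, 2013) with any retraction, natural gradient descent, and mirror descent or dual averaging in a chart.

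**Adaptive updates.** Accumulators are included after rescaling. For Eq. (4), take $z=(x,e,V)$ with $V_j=\eta^2(\varepsilon+\sum_kg_{k,j}^2)$. Then $V$ moves by $O(\eta^2)$ per round, and $B=\alpha\operatorname{diag}(V_j^{-1/2})$ in the frame $e$. Eqs. (3) and (5), full-matrix accumulators and the schedule $\alpha/\sqrt t$ are treated in the same way.

**Momentum.** Suppose that a state $z'_t$ is driven by $m_t=\beta m_{t-1}+(1-\beta)g_t$ in place of $g_t$, with $\beta<1$ fixed and a smooth vector transport. Then
$$z_t=z'_t+\eta\tfrac{\beta}{1-\beta}F_{m_{t-1}}(z'_t)$$
satisfies Eq. (6).

### 3.2 Leaves and exploitable states

**Leaves.** For $w\in T_{\pi(z)}\mathcal M$, put $Y_w(z)=F_{-A(z)w}(z)$, so that $d\pi\, Y_w=w$. This is how the state moves when the adversary pushes the iterate in direction $w$.

Let $\mathcal L(z)\subset T_zZ$ be spanned by the fields $Y_w$ and their iterated Lie brackets, as $w$ ranges over vector fields on $\mathcal M$. A state is *regular* if $\dim\mathcal L$ is constant near it. Regular states form an open dense set, because $\dim\mathcal L$ is bounded and lower semicontinuous.

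Near a regular state $z_*$, Frobenius' theorem gives a coordinate box $z=(p,q)$, centred at $z_*$, in which $\mathcal L$ is spanned by the $p$-directions. We call $\{q=0\}$ a *local leaf* through $z_*$. The variables $p$ can be steered within $O(1/\eta)$ rounds. The variables $q$, such as accumulators, need order $1/\eta^2$ rounds to change.

A scheme is *integrable* if $\dim\mathcal L=m$ everywhere. Eqs. (3) and (5) are integrable. Eq. (4) is not integrable on a curved manifold, because of holonomy.

**Exploitable states.** A state $z_*$ is *exploitable* if, for every neighbourhood $W$ of $z_*$ and every $\Lambda$, there are a ball $\mathcal X$ centred at $\pi(z_*)$, a point $u\in\mathcal X$, constants $c,C>0$ and a neighbourhood $W'$ of $z_*$ with the following property. For all small $\eta$, all $z_1\in W'$ and all $T\le c/\eta^2$, an adversary who sees $z_t$ and $x_t$ can keep the state in $W$, keep the plays in the interior of $\mathcal X$, and force
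$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\ \ge\ cT-\frac C\eta. \tag{7}$$
The losses must be smooth and geodesically convex on $\mathcal X$, with gradients and Hessians bounded by $C$.

At the usual scale $T=\lfloor c/\eta^2\rfloor$, Eq. (7) is linear regret. Against a deterministic method, the losses can be fixed in advance.

## 4 Rigidity: regret lower bounds

**Assumptions and notations.** We consider four types of factors, all of dimension at least $2$:

- **(a)** irreducible simply connected symmetric spaces, of compact or noncompact type;
- **(b)** real-analytic Hadamard manifolds whose sectional curvature is bounded above by a negative constant;
- **(c)** non-flat de Rham factors of the universal cover of a closed real-analytic manifold of nonpositive curvature;
- **(d)** manifolds with a generic metric.

In (d), the metric belongs to a residual set for the Whitney $C^\infty$ topology. This set does not depend on the scheme.

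On a product as in Eq. (1), we say that a scheme is *factor-wise scalar* at a regular state $z_*$ if there are constants $\beta_1,\dots,\beta_n>0$ and a local leaf $L$ through $z_*$ such that
$$(B(z)g)^i=\beta_i\,g^i\qquad\text{for all } z\in L,\text{ all } g,\text{ and } 1\le i\le n. \tag{8}$$

**Theorem 1 (Rigidity of finite-memory schemes).** *Let $\mathcal M=\mathcal M_0\times\dots\times\mathcal M_n$, with $\mathcal M_0$ Euclidean and every other factor of type (a), (b), (c) or (d). Let $z_*$ be a regular state of a scheme on $\mathcal M$. If the scheme is not factor-wise scalar at $z_*$, then $z_*$ is exploitable, and the ball $\mathcal X$ can be taken arbitrarily small.*

*Proof.* See appendix A. ∎

**Theorem 2 (Rigidity on all Hadamard manifolds).** *Let $\mathcal M$ be any Hadamard manifold, with its de Rham decomposition. If an integrable scheme is not factor-wise scalar at a state $z_*$, then $z_*$ is exploitable.*

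*Proof.* See appendix B. ∎

**Corollary 3 (Linear regret of coordinate-wise ADAGRAD).** *Fix any $\alpha,\varepsilon>0$ and any initial point. Consider one of the following:*

1. *Eq. (4) with any initial frame, or Eq. (5) in any chart, on a manifold as in Theorem 1 with $n\ge1$ and factors of types (a)–(c);*
2. *Eq. (5) in any chart, on any non-flat Hadamard manifold.*

*There are a ball $\mathcal X$ and constants $c,C>0$ such that, for every large $T$, some sequence of smooth geodesically convex losses gives $R_T\ge cT$. Their gradients and Hessians are bounded by $C$. The iterates stay in the interior of $\mathcal X$, so adding a projection changes nothing.*

*Proof.* See appendix C. ∎

The methods that remain do have small regret.

**Proposition 4 (Converse).** *On any product, suppose that $B(z)=\bigoplus_i\beta_i(z)\,\mathrm{Id}$ on an open set $W$, and that $F_g\beta_i=0$ there for all $g$ and $i$. Then runs that stay in a compact subset of $W$ satisfy $R_T=O(1/\eta+\eta T)$. In particular, no state of $W$ is exploitable.*

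*Proof.* The function $\Phi_u(z)=\sum_ih_{u^i}(\pi(z)^i)/\beta_i(z)$ satisfies $F_g\Phi_u=-\langle g,\operatorname{grad}h_u\rangle$. By Eq. (6),
$$\eta\langle g_t,\operatorname{grad}h_u(x_t)\rangle=\Phi_u(z_t)-\Phi_u(z_{t+1})+O(\eta^2).$$
Summing over $t$ gives the bound. ∎

When $\mathcal M_0$ is a point, Theorem 1 and Proposition 4 give an equivalence. An open set contains no exploitable regular state if and only if, on that set, the scheme has one learning rate per factor and these rates are constant along leaves. Eq. (3) has exactly this form.

**The role of loops.** By feeding the gradients $-Aw$, the adversary can lead the iterate along any path. Up to lower-order terms, the linearized regret collected on the way is $-1/\eta$ times the integral of the one-form
$$\omega_u(\zeta)=\langle A\,d\pi\,\zeta,\ \operatorname{grad}h_u\rangle,\qquad\zeta\in TZ. \tag{9}$$
A loop of states with nonzero integral can be repeated order $1/\eta$ times. A method that avoids linear regret must therefore admit a potential $\Phi_u(z)$ for every comparator $u$.

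**The role of finite memory.** Place the iterate and the comparator on one geodesic, at $\gamma(s)$ and $\gamma(t)$. Moving along this geodesic changes the potential only by an affine function of $t$. As a result, the functions $t\mapsto H(s,t)A(s)\dot\gamma$, indexed by $s$, span a finite-dimensional space.

**The role of curvature.** In hyperbolic space, $H(s,t)$ acts on normal vectors as $(t-s)\coth(t-s)$. These functions of $t$ are linearly independent. So $A\dot\gamma$ has no normal component for any geodesic, and $A$ is scalar. In variable negative curvature, the same conclusion holds because $H(s,t)$ resembles the kernel $|t-s|$ at large scales. When there are flat directions, we show that a non-scalar $A$ produces enough flat planes to split the manifold.

**On the scope.** The results concern adversarial regret and do not rule out convergence on i.i.d. data. The constant $c$ depends on the scheme. Several kinds of methods fall outside Eq. (6):

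- methods whose memory grows with $T$;
- methods that query gradients at several distant points;
- methods whose response is not linear in the gradient to first order, such as ADAM with fixed $\beta_2$.

We do not know whether Theorem 1 holds for the de Rham decomposition of every complete simply connected manifold.

## 5 Examples

**Hyperbolic embeddings.** Embedding $n$ words in a Poincaré ball of dimension at least $2$ gives $n$ factors of type (a). One learning rate per word is the finest adaptivity available to a scheme.

**Matrix manifolds.** For $k\ge2$, positive definite matrices with the affine-invariant metric form $\mathbb R\times SL_k/SO_k$. A scheme can have one rate for the determinant and one for everything else. Theorem 1 is local, so it also applies to Grassmannians and rotation groups.

Stiefel manifolds are covered only in part. Lemma 6 and case (a) of Lemma 7 apply along any totally geodesic sphere, such as the one obtained by moving a single column. At a regular state that is not exploitable, the quadratic form of $A$ must be a multiple of the metric on the tangent space of that sphere.

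**Cones.** Some hypothesis on the manifold is needed. On an incomplete cone with metric $dr^2+r^2\rho_N$, nearby points satisfy
$$2h_u=r^2+r_u^2-2rr_u\cos\theta,$$
where $\theta$ is their distance in $N$. Take $\psi$ with $\psi',\psi''>0$. Let $A$ equal $\psi''(r)$ on the radial direction and $\psi'(r)/r$ on its orthogonal complement. Differentiation gives $\omega_u=d\Phi_u$ for
$$\Phi_u=\psi(r_u)-\psi(r)-\psi'(r)(r_u\cos\theta-r).$$
The proof of Proposition 4 then applies. Cones thus carry non-scalar mirror descents, although a non-flat cone over a complete manifold is irreducible (Gallot, 1979).

**Infinite memory.** Finite dimension is needed too. Let the state be a function $\Psi$ with a unique, nondegenerate interior minimum. Play the minimizer $x$, then add $\eta\langle g,\log_x(\cdot)\rangle$ to $\Psi$. The preconditioner $(\operatorname{Hess}\Psi)^{-1}$ is arbitrary, yet $\Psi(u)$ is a potential. The regret is therefore $O(1/\eta)$ as long as $\Psi$ stays near its initial value.

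## 6 Related work

The analysis of gradient methods for geodesically convex losses rests on the squared-distance potential of Zhang & Sra (2016). Wang & Shi (2026) survey the online theory. Bécigneul & Ganea (2019) weight this potential factor by factor, and Proposition 4 restates their argument. Kristály et al. (2016) showed that on Hadamard manifolds the linearized losses $\langle g,\log_x(\cdot)\rangle$ are all convex only in the flat case. That blocks the Euclidean proofs but does not exclude any algorithm.

Finer adaptive methods were proposed by Roy et al. (2018), Kasai et al. (2019), Lezcano-Casado (2020) and Sakai & Iiduka (2024). Jiang et al. (2026) proposed a Riemannian mirror descent. These works address a fixed or stochastic objective, so they do not conflict with our results.

The principle that nonzero circulation causes linear regret is known in Euclidean space. It appears in Ahunbay (2024) and Soleymani et al. (2026) for action-dependent deviations. Barakat et al. (2026) use it for gradient descent under a reparameterization whose induced metric is not a Hessian. These are the closest earlier results. Lemma 5 adapts the principle to states that need not return when the iterate does. What is new here is the finite-rank condition and the classification that follows from it.

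The question is analogous to the nonexistence of finite-dimensional nonlinear filters (Hazewinkel et al., 1983), which is also studied through Lie brackets. Balov (2008) considered ranks of distance kernels. Losses built from the distance to a geodesic, as in Lemma 8, appear in Criscitiello & Boumal (2023).

## 7 Conclusion

The product structure in Riemannian ADAGRAD is necessary. On symmetric spaces and the other manifolds considered here, a smooth finite-memory method avoids linear regret only by giving each curved irreducible factor a single learning rate. Finer adaptivity against an adversary requires leaving this class, for instance by letting the memory grow with the horizon.

## A Proof of Theorem 1

Fix a ball $\mathcal X$ centred at $\pi(z_*)$ to which Lemma 8 applies. Let $W$ be an arbitrarily small Frobenius box around $z_*$, with $\pi(W)$ contained in a chart and in the interior of $\mathcal X$. Let $L$ be its local leaf through $z_*$. The map $\pi:L\to\mathcal M$ is a submersion, and hence open.

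A *horizontal path* is a finite concatenation of integral curves of the fields $\pm Y_{\partial_j}$. We use two standard forms of the Chow–Rashevskii theorem (Sussmann, 1973):

- any two points of $L$ are joined by a horizontal path in $L$;
- each point of $L$ has a neighbourhood in $L$ that is parametrized diffeomorphically by the durations of some of the pieces of a horizontal path.

The first two lemmas hold on any manifold.

**Lemma 5.** *Suppose that $\oint\omega_u\ne0$ for some $u\in\mathcal X$ and some horizontal loop in $L$ based at $z_*$. Then, for every $\Lambda$, there are $c$, $C$ and $W'$ for which the adversary can force Eq. (7) while keeping the state in $W$.*

*Proof.* By reversing and repeating the loop, we can make its integral as negative as we like. Choose $r>0$ with $\{|p|\le2r,\ q=0\}\subset L$. Each point of this set is joined to $z_*$ by a horizontal path with $\int\omega_u\le-3$. Write this path as $\dot z=Y_{w(s)}(z)$, with a control $w(s)$ that is piecewise constant in coordinates. Parametrize it slowly enough that $\|Aw\|\le\frac12$.

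Solutions depend continuously on their initial state. From any nearby state, the same control therefore stays in a compact subset of $W$, keeps $\|Aw\|\le\frac34$, ends with $|p|<r$, and gives $\int\omega_u\le-2$. By compactness, finitely many controls suffice for all initial states in
$$Q=\{|p|\le2r,\ |q|\le r'\},$$
for some $r'>0$. Let $S$ be their largest duration.

The adversary plays in epochs. At the start of an epoch it selects a control suited to the current state. In round $k$ of the epoch it feeds the gradient $-A(z_t)w(k\eta)$, transported to $x_t$. By Eq. (6), the run is an Euler scheme for the controlled equation with local error $O(\eta^2)$. It therefore follows the exact solution to within $O(\eta)$.

For small $\eta$, the epoch lasts at most $S/\eta$ rounds and ends with $|p|\le2r$. Its linearized regret is
$$-\frac1\eta\int\omega_u+O(1)\ \ge\ \frac1\eta .$$

The fields $F_g$ have no $q$-component, so $q$ changes by at most $\Lambda\eta^2$ per round. Take $W'=\{|p|<r,\ |q|<r'/2\}$ and $T\le r'/(2\Lambda\eta^2)$. Then every epoch starts in $Q$.

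At least $\eta T/S-1$ epochs are completed, and an unfinished one contributes at least $-O(1/\eta)$. The linearized regret is thus at least $T/S-O(1/\eta)$. Realizing each gradient by the loss of Lemma 8, with $\delta=1/(2S)$, gives Eq. (7). ∎

To prove Theorem 1, it now suffices to derive Eq. (8) on $L$ from the assumption that **all these loop integrals vanish, for all $u\in\mathcal X$**.

Under this assumption, integration along horizontal paths defines a function $\Phi_u(z)=\int_{z_*}^z\omega_u$ on $L$. It is smooth by the second form of the Chow–Rashevskii theorem, and
$$Y_w\Phi_u=\langle Aw,\operatorname{grad}h_u\rangle. \tag{10}$$

Call a vector tangent to $L$ *vertical* if $d\pi$ kills it. For vector fields $w,w'$ on $\mathcal M$, the field $V=[Y_w,Y_{w'}]-Y_{[w,w']}$ is vertical. Let $\nabla_wA$ denote the covariant derivative of $A$ along $Y_w$, and put
$$\Gamma(w,w')=(\nabla_wA)w'-(\nabla_{w'}A)w.$$
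Differentiating Eq. (10) gives
$$V\Phi_u=\langle \Gamma(w,w'),\operatorname{grad}h_u\rangle+\operatorname{Hess}h_u(w,Aw')-\operatorname{Hess}h_u(w',Aw). \tag{11}$$

Consider a continuous field $\xi(s)$ along $\gamma(s)=\exp_x(sv)$. We say that it has *finite rank* if, on some interval $I$ around $0$, the functions $t\mapsto H(s,t)\xi(s)$ for $s\in I$ span a finite-dimensional space.

**Lemma 6.** *Let $z\in L$ and $v\in T_{\pi(z)}\mathcal M$. Let $z(s)$ solve $\dot z=Y_{\dot\gamma}(z)$ with $z(0)=z$, on a short interval $I$ around $0$. There is a space $\mathcal E$ of functions on $I$, of dimension at most $\dim Z+2$, that contains $1$, $t$ and all the functions*
$$t\mapsto d\Phi_{\gamma(t)}(\zeta),\qquad s\in I,\quad \zeta\text{ vertical at } z(s).$$
*Consequently, for each $w'\in P_v$, the field $\xi(s)=A(z(s))w'$ has finite rank.*

*Proof.* Lifting $\gamma$ from nearby initial states gives a local diffeomorphism $\psi_s$ from the fibre of $L$ over $\gamma(0)$ to the fibre over $\gamma(s)$. Along the geodesic, $\operatorname{grad}h_{\gamma(t)}(\gamma(\sigma))=(\sigma-t)\dot\gamma(\sigma)$. Integrating Eq. (10) therefore gives
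$$\Phi_{\gamma(t)}(\psi_s(z'))=\Phi_{\gamma(t)}(z')+a_s(z')+t\,b_s(z'),$$
with smooth functions $a_s,b_s$ that do not depend on $t$.

Differentiate in $z'$ at $z$. Since $d\psi_s$ is invertible, we may let $\mathcal E$ be spanned by $1$, $t$ and the derivatives of $\Phi_{\gamma(t)}$ along a basis of vertical vectors at $z$.

For the last claim, apply Eq. (11) at $z(s)$ with $u=\gamma(t)$. The term containing $\Gamma$ is affine in $t$. The last term does not depend on $t$, since $H(s,t)w'=w'$. Hence $t\mapsto\langle w,H(s,t)A(z(s))w'\rangle$ lies in $\mathcal E$ for all $w$ and $s$. ∎

Call $v$ *rigid* if every field of finite rank along its geodesic satisfies $\xi(0)\in P_v$.

**Lemma 7.** *Let $\mathcal M$ be of type (a), (b), (c) or (d).*

1. *Rigid vectors are dense in $T\mathcal M$.*
2. *For a dense set of points $x$, the only orthogonal projections $\Pi$ of $T_x\mathcal M$ with $\Pi v\in P_v$ for all $v$ are $0$ and $\mathrm{Id}$. At these points, $\bigcap_vP_v=\{0\}$.*

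*Proof.* The last sentence follows from the one before it, by projecting onto a line contained in $\bigcap_vP_v$.

For irreducible Hadamard manifolds, part 2 is Lemma 10. A symmetric space of compact type has the same spaces $P_v$ as its noncompact dual, so part 2 holds for it too. It remains to prove part 1 in all cases, and part 2 in case (d).

**Case (a).** Here $K$ is constant. On an eigenspace with eigenvalue $\kappa\ne0$, the operator $H(s,t)$ is multiplication by
$$k_\kappa(t-s),\qquad k_\kappa(r)=\sqrt\kappa\,r\coth(\sqrt\kappa\,r),$$
where $\sqrt\kappa$ may be imaginary. For distinct small $s$, the meromorphic functions $k_\kappa(\cdot-s)$ have disjoint nonempty sets of poles. They are therefore linearly independent on every interval.

A field of finite rank thus has no component in this eigenspace at $s=0$. Every $v$ is rigid.

**Cases (b) and (c).** Let $D(s)$ be the operator of Lemma 9, whose kernel is $P_v$. We first show that a dense set of vectors $v$ satisfies
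$$D(\tau_j)\succeq c\,\mathrm{Id}\ \text{ on } P_v^\perp,\qquad\text{for some } c>0\text{ and some }\tau_j\to\infty. \tag{12}$$

In case (b), Hessian comparison gives this for every $v\neq0$.

In case (c), pass to a finite cover of the closed manifold whose deck group preserves each factor. By Poincaré recurrence, a dense set of vectors $v$ tangent to our factor admits times $\tau_j\to\infty$ and isometries $\phi_j$ with $d\phi_j\dot\gamma(\tau_j)\to v$. The spectrum of $D(\tau_j)$ then converges to that of $D(0)$. All these operators have kernel $P_v$, so Eq. (12) follows.

We now show that Eq. (12) implies rigidity. Suppose that $\xi$ has finite rank and $\xi(0)\notin P_v$. After projecting and shrinking $I$, we may assume that $\xi(s)$ is a nonzero vector of $P_v^\perp$ for all $s\in I$.

The kernel $H$ is real-analytic on $\mathbb R^2$. So the functions $H(s,\cdot)\xi(s)$, for $s\in I$, span a finite-dimensional space $\mathcal F$ of analytic functions on all of $\mathbb R$.

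Take a basis of $\mathcal F$ and adjoin the functions $H(s,\cdot)e_j$, where $(e_j)$ is a basis of $P_v^\perp$. The Gram determinant of this family in $L^2(I)$ is analytic in $s$. It vanishes for $s\in I$, hence for all $s$. Therefore, for **every** $s\in\mathbb R$, there is a unit vector $\xi_s\in P_v^\perp$ with $H(s,\cdot)\xi_s\in\mathcal F$. The scalar functions
$$k_s(t)=\langle H(s,t)\xi_s,\xi_s\rangle$$
all lie in one space, of dimension at most $m\dim\mathcal F$.

By Lemma 9, $k_s$ exceeds a continuous piecewise linear function by an amount in $[0,1]$. That function has a single kink, at $t=s$, where its slope increases by $\langle D(s)\xi_s,\xi_s\rangle$.

Take $N>m\dim\mathcal F$ and $\ell>2N/c$. Among the $\tau_j$, choose $s_1,\dots,s_N$ at mutual distances at least $\ell$. Consider the matrix of second differences
$$\Delta_{ab}=k_{s_a}(s_b+\ell)-2k_{s_a}(s_b)+k_{s_a}(s_b-\ell).$$
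Its diagonal entries are at least $c\ell-2$, and its other entries lie in $[-2,2]$. It is strictly diagonally dominant, hence invertible. So $k_{s_1},\dots,k_{s_N}$ are linearly independent, which contradicts the choice of $N$.

**Case (d).** Fix a countable dense set of points and, over each of them, a countable dense set of nonzero vectors. It suffices to prove the following for each such $v$: for a residual set of metrics, finite rank forces $\xi(0)\in\mathbb Rv$. This gives part 1. Applied to constant fields in $P_v$, it also gives $P_v=\mathbb Rv$, and part 2 follows.

Being residual is a local property. We may therefore work in an open set of metrics for which $\gamma$ is embedded and has no conjugate points on a fixed interval $[-2\epsilon,2\epsilon]$. We define $H$ there by Eq. (2).

Take distinct rationals $s_1,\dots,s_N$ and an interval $I'$ with rational endpoints, all in $(-\epsilon,\epsilon)$. Consider the condition that
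$$(w_1,\dots,w_N)\in(v^\perp)^N\ \longmapsto\ \sum_aH(s_a,\cdot)w_a\big|_{I'}\qquad\text{is injective.} \tag{13}$$
This condition is open, since it is witnessed by a nonzero minor involving finitely many values of $t$.

To see that it is dense, use Fermi coordinates $(s,y)$ along $\gamma$, and add to the metric the term
$$\lambda\,\chi\,\langle(\mathrm{Id}-K(s))y,y\rangle\,ds^2,$$
where $\chi$ is a cutoff equal to $1$ near $\gamma([-\epsilon,\epsilon])$. This term vanishes to second order on $\gamma$, so it changes neither the geodesic nor parallel transport along it. On $v^\perp$, it replaces $K$ by $(1-\lambda)K+\lambda\,\mathrm{Id}$.

The minors computed from this Jacobi operator are meromorphic in $\lambda$. By case (a), one of them is nonzero at $\lambda=1$. It is therefore nonzero for arbitrarily small $\lambda$.

The metrics that satisfy all of the countably many conditions (13) form a residual set. For such a metric, a field whose normal component is nonzero on an interval cannot have finite rank. ∎

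**End of the proof.** In the product $\mathcal M$, a vector is rigid if its components in $\mathcal M_1,\dots,\mathcal M_n$ are. So rigid vectors are dense.

For $z\in L$ and rigid $v\in T_{\pi(z)}\mathcal M$, Lemma 6 gives $A(z)P_v\subset P_v$. Since $\pi$ is open and the condition $w\in P_v$ is closed, we obtain
$$A(z)^kv\in P_v\qquad\text{for all } z\in L,\quad v\in T_{\pi(z)}\mathcal M,\quad k\ge0. \tag{14}$$

*Step 1: $A$ is scalar on each curved factor.* Fix $i\ge1$, and a state $z$ such that $\pi(z)^i$ satisfies part 2 of Lemma 7. Let $v$ be tangent to $\mathcal M_i$, and let $w^i=0$.

Applying Eq. (14) to $v+w$ and to $v$ shows that $(Aw)^i$ lies in the space $P_v$ of $\mathcal M_i$. Since $v$ is arbitrary, $(Aw)^i=0$. As $A$ is self-adjoint, it preserves $T\mathcal M_i$.

The spectral projections of $A$ on $T\mathcal M_i$ are polynomials in $A$. By Eq. (14) and Lemma 7, they are trivial. By continuity, on all of $L$,
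$$A(z)=A_0(z)\oplus\lambda_1(z)\,\mathrm{Id}\oplus\dots\oplus\lambda_n(z)\,\mathrm{Id}. \tag{15}$$

*Step 2: $\Gamma$ has no component in a curved factor.* The operator $\operatorname{Hess}h_u$ is block diagonal and equals the identity on $\mathcal M_0$. It therefore commutes with $A$. Writing $\Gamma=\Gamma(w,w')$, Eq. (11) becomes
$$V\Phi_u=\langle \Gamma,\operatorname{grad}h_u\rangle.$$

For a third vector field $w''$, the bracket $[Y_{w''},V]$ is vertical, and
$$[Y_{w''},V]\Phi_u=\operatorname{Hess}h_u(w'',\Gamma)+\big\langle\nabla_{w''}\Gamma-(VA)w'',\ \operatorname{grad}h_u\big\rangle .$$
At $z(s)$ and with $u=\gamma(t)$, the last term is affine in $t$. By Lemma 6, the field $\Gamma(z(s))$ has finite rank.

Hence $\Gamma(z)\in P_v$ for every rigid $v$, and by density for every $v$. Part 2 of Lemma 7 and continuity give $\Gamma^i=0$ on $L$ for $i\ge1$.

*Step 3: the rates are constant.* The factor distributions are parallel. By Eq. (15),
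$$0=\Gamma(w,w')^i=(Y_w\lambda_i)\,w'^{\,i}-(Y_{w'}\lambda_i)\,w^i .$$
Given $w$, choose $w'$ with $w'^{\,i}\notin\mathbb Rw^i$, which is possible since $\dim\mathcal M_i\ge2$. Then $Y_w\lambda_i=0$. Horizontal paths connect $L$, so $\lambda_i$ is constant on $L$. This is Eq. (8), with $\beta_i=1/\lambda_i$. ∎

## B Proof of Theorem 2

On a Hadamard manifold, Lemma 8 applies to every ball. By Lemma 5, it suffices to derive Eq. (8) on $L$ when the loop integrals vanish for all $u\in\mathcal M$.

The scheme is integrable, so the field $V$ in Eq. (11) is zero. Thus, at each $z\in L$ and for all $u\in\mathcal M$,
$$\langle \Gamma(w,w'),\operatorname{grad}h_u\rangle+\big\langle[\operatorname{Hess}h_u,A]\,w',w\big\rangle=0 .$$

Put $x=\pi(z)$ and $u=\exp_x(tv)$. Then $\operatorname{grad}h_u=-tv$ and $\operatorname{Hess}h_u=\mathrm{Id}+O(t^2)$. The terms of first order in $t$ give $\Gamma=0$. It follows that $A$ commutes with $H(0,t)$ for every $v$ and every $t\in\mathbb R$.

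Since $H(0,t)v=v$, we get $H(0,t)A^kv=A^kv$. Part 1 of Lemma 9 gives $A^kv\in P_v$, which is Eq. (14).

Step 1 of appendix A now applies, with Lemma 10 in place of part 2 of Lemma 7. Step 3 applies because $\Gamma=0$. ∎

## C Proof of Corollary 3

**An exploitable state.** Use the states of section 3.1, with $V_j=\eta^2(\varepsilon+\sum_kg_{k,j}^2)$.

For Eq. (5), the scheme is integrable. For Eq. (4), the fields $Y_w$ are the horizontal lifts to the frame bundle, and the lifts of analytic vector fields are analytic. So $\dim\mathcal L$ is constant along their orbits (Nagano, 1966). Each orbit projects onto $\mathcal M$, and $\dim\mathcal L$ depends neither on $V$ nor on the choice of frame at a point. In both cases, all states are regular.

Choose $V^*_1,\dots,V^*_m>0$ with ratios so large that $B$ has simple spectrum at $x_1$. Let $z_*$ consist of $x_1$, $V^*$ and, for Eq. (4), the initial frame. Since $\dim\mathcal M_1\ge2$, Eq. (8) fails. By Theorem 1 or Theorem 2, $z_*$ is exploitable.

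Fix a neighbourhood $W$ on which the algorithm satisfies Eq. (6) for some $\Lambda$. Let $\mathcal X$, $u$, $c$ and $W'$ be the data given by exploitability.

**Reaching that state.** We use $m$ phases. Phase $j$ lasts $\lfloor V^*_j/(a\eta)^2\rfloor$ rounds, where $a>0$ is a small constant. During it, we feed gradients with $g_{t,j}=\pm a$ and all other coordinates zero.

In each phase the iterate moves on a single curve, which is a geodesic for Eq. (4) and a coordinate line for Eq. (5). Its parameter $\theta_k$ starts at $0$ and moves by steps of length
$$\sigma_k=\frac{\alpha a}{\sqrt{\varepsilon+ka^2}}.$$
Choose each sign so that the step points towards $0$. Then $|\theta_{k+1}|\le\max(|\theta_k|-\sigma_k,\ \sigma_k)$, and so $|\theta_k|\le\sigma_1$. Moreover $\theta_k\to0$, because $\sigma_k$ decreases to $0$ and $\sum_k\sigma_k=\infty$.

If $a$ is small, the gradients have norm at most $1$ and the iterates stay in the interior of $\mathcal X$. The frame is transported back and forth along one geodesic per phase. Hence the final state tends to $z_*$ as $\eta\to0$, and it lies in $W'$ for small $\eta$.

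**The cost of these phases.** During a phase, the gradient is $\pm a\,w(\theta_k)$ for a smooth field $w$ along the curve. Let $G$ be a primitive of $\langle w,\operatorname{grad}h_u\rangle$ along it. The linearized regret of round $k$ is
$$\frac a{\sigma_k}\big(G(\theta_k)-G(\theta_{k+1})\big)+O(\sigma_k).$$
The weights $a/\sigma_k$ are increasing and bounded by $O(1/\eta)$. Summation by parts shows that the total is $O(1/\eta)$ in absolute value.

The phases take at most $C_0/\eta^2$ rounds, where $C_0=\sum_jV_j^*/a^2$. Realize their gradients by Lemma 8 with $\delta=c^2/(2C_0)$. Then apply Eq. (7) for $\lfloor c/\eta^2\rfloor$ further rounds. The total regret against $u$ is at least
$$\frac{c^2}{2\eta^2}-O(1/\eta).$$
Given $T$, take $\eta^2=(C_0+c)/T$ and use zero losses in any remaining rounds. The regret is then $\Omega(T)$. ∎

## D Useful lemmas

The first lemma turns linearized regret into true regret.

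**Lemma 8 (Nearly tight convex losses).** *Let $\mathcal X$ be a sufficiently small ball around any point of $\mathcal M$, or any ball in a Hadamard manifold. For every $\delta>0$ there is a constant $C$ with the following property. For all $x,u\in\mathcal X$ and $g\in T_x\mathcal M$ with $\|g\|\le1$, there is a smooth geodesically convex $f$ on $\mathcal X$, with gradient and Hessian bounded by $C$, such that*
$$\operatorname{grad}f(x)=g,\qquad f(x)-f(u)\ge\langle g,\operatorname{grad}h_u(x)\rangle-\delta .$$

*Proof.* Let $\gamma$ be a unit-speed geodesic through $x=\gamma(0)$ and $u$, with Fermi coordinates $(s,y)$. Write tangent vectors as $(a,b)$ in these coordinates. By compactness, all constants below are uniform in $x$, $\dot\gamma(0)$ and $g$.

We first find a smooth convex function $q$ on $\mathcal X$ with $|y|^2\le q\le2|y|^2$. On a Hadamard manifold, take $q=|y|^2$, the squared distance to $\gamma$.

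In general, the Christoffel symbols vanish on $\gamma$, so their norm is at most $L_0|y|$ for some constant $L_0$. Take $q=(1+\mu s^2)|y|^2$ with $\mu=3L_0$. When $16\mu s^2\le1$, its coordinate Hessian satisfies
$$2(1+\mu s^2)|b|^2+8\mu sa\langle y,b\rangle+2\mu|y|^2a^2\ \ge\ |b|^2+\mu|y|^2a^2 .$$
On a small ball, $|dq|\le3|y|$. The Christoffel correction is then at most $3L_0|y|^2(a^2+|b|^2)$. So $q$ is convex once $3L_0|y|^2\le1$.

Next, set
$$f_0=\langle g,\log_x(\cdot)\rangle+\delta'h_x+L_1|y|^2,\qquad\delta'=2\delta/\operatorname{diam}(\mathcal X)^2 .$$
This function has the required gradient at $x$ and satisfies the required inequality. Its first term is affine along $\gamma$. Hence, at points of $\gamma$, its Hessian is at least
$$\delta'a^2-L_2|a||b|+(2L_1-L_2)|b|^2,$$
with $L_2$ independent of $L_1$. For large $L_1$, the Hessian is positive definite on $\gamma$, and therefore on a tube $|y|\le\epsilon$.

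Finally, let $L_3\geq\sup_{\mathcal X}|f_0|$ and $f_1=(L_3+2)(2q/\epsilon^2-1)$. Take a smooth convex function $\vartheta$ with $\vartheta(r)=|r|$ for $|r|\ge1$, and put
$$f=\tfrac12\big(f_0+f_1+\vartheta(f_0-f_1)\big).$$
This expression is convex and nondecreasing in $(f_0,f_1)$, so $\operatorname{Hess}f\succeq0$ in the tube. Near any point where $q\ge\epsilon^2$, we have $f=f_1$, which is convex. Near $\gamma$, we have $f=f_0$. ∎

The next lemma collects classical facts on Jacobi fields (see Heintze & Im Hof, 1977).

**Lemma 9 (Large-scale shape of the Hessian).** *Along a geodesic of a Hadamard manifold:*

1. *$H(s,t)\succeq\mathrm{Id}$. For $s\ne t$, the equality $\langle H(s,t)w,w\rangle=\|w\|^2$ forces $Kw=0$ between $s$ and $t$.*
2. *The limits $U_\pm(s)=\lim_{t\to\pm\infty}H(s,t)/|t-s|$ exist, and*
$$0\preceq H(s,t)-|t-s|\,U_\pm(s)\preceq\mathrm{Id}\qquad\text{for }\pm(t-s)\ge0 .$$
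3. *The operator $D(s)=U_+(s)+U_-(s)$ is positive semidefinite, has kernel $P_v$, and depends continuously on $\dot\gamma(s)$.*

*Proof.* By symmetry, take $t>s$. With $J$ as in Eq. (2),
$$\langle H(s,t)w,w\rangle=(t-s)\int_s^t\big(\|J'\|^2+\langle KJ,J\rangle\big)\ \ge\ \Big\|\int_s^tJ'\Big\|^2=\|w\|^2 .$$
Equality forces $J$ to be affine and $KJ=0$. This proves part 1.

For $t'>t$, let $\mathcal J$ be the matrix solution of the Jacobi equation with $\mathcal J(s)=\mathrm{Id}$ and $\mathcal J(t')=0$. Norms of Jacobi fields are convex, so $\|\mathcal J\|\le1$ on $[s,t']$.

By reduction of order, $\sigma\mapsto\mathcal J(\sigma)\int_\sigma^t(\mathcal J^\top\mathcal J)^{-1}$ is a matrix solution that vanishes at $t$. Eq. (2) then gives
$$\frac{H(s,t)}{t-s}-\frac{H(s,t')}{t'-s}=\Big(\int_s^t(\mathcal J^\top\mathcal J)^{-1}\Big)^{-1}.$$
The right-hand side lies between $0$ and $\mathrm{Id}/(t-s)$. Letting $t'\to\infty$ proves part 2. The convergence is uniform over all geodesics, so $D$ is continuous.

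Clearly $D\succeq0$ and $P_v\subset\ker D$. Conversely, if $D(s)w=0$, then $U_\pm(s)w=0$. Parts 2 and 1 then give $w\in P_v$. ∎

The last lemma detects a product decomposition from the flat directions at a single point. It uses two standard facts about a Hadamard manifold.

- **Parallel lines.** The union of the geodesic lines parallel to a line $c$ is convex and splits isometrically as $\mathbb R\times Y_c$. Here $Y_c$ is the closed convex set of its points whose nearest point on $c$ is $c(0)$ (Bridson & Haefliger, 1999, II.2.14).
- **Parallel submanifolds.** The union of the totally geodesic submanifolds parallel to a complete totally geodesic submanifold $N$ splits isometrically as $N\times N'$ (Ballmann et al., 1985, §2.4).

**Lemma 10 (Splitting from one point).** *Let $\mathcal M$ be a Hadamard manifold. Suppose that an orthogonal projection $\Pi\ne0,\mathrm{Id}$ of $T_x\mathcal M$ satisfies $\Pi v\in P_v$ for every $v\in T_x\mathcal M$. Then $\mathcal M$ is a nontrivial Riemannian product.*

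*Proof.* Let $E_1$ and $E_2$ be the range and kernel of $\Pi$. Take unit vectors $v_1\in E_1$ and $v_2\in E_2$.

If $v=av_1+bv_2$ with $ab\ne0$, then $P_v$ contains $v$ and $\Pi v$, and hence contains $v_1$ and $v_2$. On $P_v$, the differential of $\exp_x$ at $v$ is parallel transport. By continuity, $\exp_x$ restricts to an isometric immersion of the plane spanned by $v_1,v_2$. On a Hadamard manifold, $\exp_x$ does not decrease distances. The image of this plane is therefore a totally geodesic flat.

Put $c(t)=\exp_x(tv_1)$ and $N=\exp_x(E_2)$. These flats show that $N\subset Y_c$. They also show that, for $w\in E_2$, the point $\exp_x(tv_1+w)$ is the point $(t,\exp_xw)$ of $\mathbb R\times Y_c$.

On the other hand, $Y_c\subset\exp_x(v_1^\perp)$. Intersecting over all unit $v_1\in E_1$ gives
$$N=\bigcap_cY_c .$$
So $N$ is closed and convex, and is thus a complete totally geodesic submanifold.

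Every point of $\mathcal M$ has the form $\exp_x(tv_1+w)$. It therefore lies on a submanifold $\{t\}\times N\subset\mathbb R\times Y_c$ that is parallel to $N$. Hence $\mathcal M=N\times N'$, and both factors have positive dimension. ∎
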